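# Optimal False-Grant Exponents for Channel-Aware User Identification from Early OFDM Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduling grant must be accepted by its addressee and ignored by every other device. Channel aware sparse transmission (CAST) makes this decision from the first $m$ samples of an OFDM symbol with $k$ active subcarriers out of $N$, with $m$ of order $k\log N$. We determine how selective such a decision can be as $N\to\infty$. We assume i.i.d. Rayleigh subcarriers, independent devices, perfect reciprocity, a fixed SNR $\alpha$ and a fixed miss probability. The grant may be any function of the addressee's channel and random key. For $k=o(N)$ and every $m\le N$, the smallest false-grant probability is
$$\exp\Big\{-\Big(\frac{\alpha m}{1+\alpha m}+o(1)\Big)k\log\frac Nk-k\log\Big(1+\frac mk\Big)\Big\}.$$
For fixed $m$, conjugate precoding and a threshold detector with no channel knowledge attain this exponent. For $k=N$, the optimal exponent per subcarrier is $\min_{0\le x<1}\{\alpha(1-x)^2-\log(1-x^2)\}$ for every $m=o(N)$. In that case the first sample is, to first order, as useful as the first $o(N)$ samples, and it provides exactly half of the high-SNR pre-log of the whole symbol.

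**Index Terms.** Low-latency communications, time division duplexing (TDD), user identification, error exponents, hypercontractivity.

## I. Introduction

Low-latency services leave little time for control signaling. Before a device can use an uplink resource, it must recognize that a grant is addressed to it. A missed grant delays its packet. Accepting another device's grant causes a collision. It is therefore important to know how many received samples are needed to make both errors rare.

Kim, Ji and Shim [1] proposed channel aware sparse transmission (CAST) for this task. The identity of a device is a set of $k$ strong subcarriers of its own channel, which the base station knows by reciprocity. The device recovers the active set from $m$ early samples and compares it with its identity. Their analysis bounds the success probability of one decoder, and the choice $m\approx 4k\log N$ is motivated by compressed sensing. The idea is developed further in [2]. Neither work gives a converse.

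Several other lines of work are related. Conjugate precoding focuses a signal at its intended receiver, which is the basis of time-reversal transmission [3] and of a contention resolution protocol for massive MIMO [4]. Physical-layer authentication uses channel estimates [5] or phase challenges [6] to test an identity. Ahlswede and Dueck [7] showed that checking a message can be much easier than decoding it. Tests of dependence under a communication constraint are studied in [8], [9], where the exponent is limited by the amount of information communicated.

That limit does not apply here, because the channel that identifies the device also multiplies the signal. The exponent can then far exceed the information carried by the samples. To the best of our knowledge, its optimal value has not been determined before.

This paper determines it, for i.i.d. Rayleigh fading, fixed SNR $\alpha$, and grants formed from the addressee's channel and key alone. The key idea of the converse is to find a rare interfering device whose channel has correlation $x$ with that of the listening device. Whatever the encoder, its grant reproduces a fraction $x$ of the expected signal, and the noise supplies the rest. Our contributions, all for $N\to\infty$, are as follows.

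- **Sparse grants.** For $k=o(N)$ and a fixed miss probability, we find the optimal false-grant exponent to first order for every $m$. For fixed $m$ we also find the optimal trade-off between the miss and false-grant exponents (Theorem 1).
- **Comparison with CAST.** For fixed $k$, one sample achieves false-grant probability $N^{-k\alpha/(1+\alpha)+o(1)}$. CAST, with $m=N^{o(1)}$ dividing $N$, cannot go below $N^{-1-o(1)}$ (Proposition 1).
- **Dense grants.** For $k=N$ we find the exact exponent per subcarrier, which is the same for all $m=o(N)$. When $k/N\to\kappa>0$, the high-SNR pre-log is $\kappa/2$ for $m=o(N)$ and $\kappa$ for $m=N$ (Theorem 2).

The precoding principle is that of [3]. Applying hypercontractivity to a union of rectangles, as in the second half of Appendix B, is an idea from [9], [10]. The trade-off between correlation and information behind the converse is related to information-constrained optimal transport [11], [12].

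Section II formulates the problem and bounds the conventional approaches. Section III presents the schemes and their optimality. Section IV gives numerical examples, and Section V concludes. The longer proofs are in the appendices.

*Notation.* Logarithms are natural, and $a_+=\max(a,0)$. The symbol $\circ$ is the entrywise product, and $\mathbf u_S$ is the restriction of $\mathbf u$ to $S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A standard Gaussian vector has law $\mathcal{CN}(\mathbf 0,\mathbf I)$. The function $Q$ is the tail of the real standard normal law, and $H$ is the binary entropy. The parameters $k$ and $m$ may depend on $N$, while $\alpha>0$ is fixed. All maps are measurable.

## II. User Identification in TDD Systems

### A. System Model

As in [1], the first $m\le N$ samples after the cyclic prefix are
$$\mathbf y=\mathbf A(\mathbf h\circ\mathbf s)+\mathbf v,\qquad A_{tn}=e^{2\pi i tn/N}\quad(0\le t<m,\ 0\le n<N).$$
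The channel $\mathbf h\in\mathbb C^N$ and the noise $\mathbf v\in\mathbb C^m$ are independent standard Gaussian vectors. The grant $\mathbf s$ has at most $k$ nonzero entries and satisfies $\|\mathbf s\|^2\le\alpha$. Note that $\mathbf A\mathbf A^*=N\mathbf I$.

The *state* of a device is $U=(\mathbf h,w)$, where $w$ is a random key independent of $\mathbf h$. The device and the base station both know $U$. A *scheme* consists of a law for $w$, an encoder $\varphi$, and a test $\psi$ with values in $[0,1]$. The grant for a device in state $U$ is $\mathbf s=\varphi(U)$, and the device accepts $\mathbf y$ with probability $\psi(U,\mathbf y)$.

Let $U'=(\mathbf h',w')$ be an independent copy of $U$, representing another device, and let $\mathbf s'=\varphi(U')$. The miss and false-grant probabilities are
$$P_{\rm m}=1-\mathbb E\,\psi\big(U,\mathbf A(\mathbf h\circ\mathbf s)+\mathbf v\big),\qquad P_{\rm f}=\mathbb E\,\psi\big(U,\mathbf A(\mathbf h\circ\mathbf s')+\mathbf v\big).$$
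For $\varepsilon\in(0,1)$, the optimal false-grant exponent is
$$E^*=E^*(N,k,m,\varepsilon)=\sup\{-\log P_{\rm f}:\ P_{\rm m}\le\varepsilon\},$$
where the supremum is over all schemes.

Three features of the model delimit the results.

1. As in CAST, a grant does not depend on the states of the devices that are not addressed.
2. We treat identification only. Our schemes carry no payload. The converses do cover grants with an independent payload, since it can be included in $w$.
3. The i.i.d. model, also used in [1], corresponds to an impulse response of length $N$. Thus $m$ counts the samples buffered after the prefix. It does not measure time from the start of transmission.

### B. Limits of the Conventional Approaches

**Proposition 1.** *Let $P_{\rm m}\le\varepsilon$.*

*(a) Suppose the grant places channel-independent payload symbols on a support $\Omega(\mathbf h)$ that takes at most $M$ values, and the test uses only $(\mathbf h,\mathbf y)$. Then $P_{\rm f}\ge(1-\varepsilon)^2/M$.*

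*(b) If the grant depends only on the key, then $(1-\varepsilon)\log(1/P_{\rm f})\le m\log(1+\alpha)+\log2$.*

*Proof.* (a) Let $a_S$ be the probability that $\Omega(\mathbf h)=S$ and the device accepts its own grant. On the event $\Omega(\mathbf h)=\Omega(\mathbf h')=S$, the two grants have the same conditional law. Hence
$$P_{\rm f}\ge\sum_S\mathrm P(\Omega(\mathbf h')=S)\,a_S\ge\sum_Sa_S^2\ge(1-\varepsilon)^2/M.$$

(b) The relative entropy between the laws of $(U,\mathbf y)$ under the two grants is $I(w;\mathbf y\mid\mathbf h)$. It is at most $m\log(1+\alpha)$ because $\mathbb E|y_t|^2\le1+\alpha$. By data processing, it is at least $(1-\varepsilon)\log(1/P_{\rm f})-\log2$. ∎

When $m$ divides $N$, the orthogonal columns from which CAST selects its support form a residue class modulo $N/m$. Part (a) therefore gives
$$P_{\rm f}^{\rm CAST}\ \ge\ (1-\varepsilon)^2\Big[\frac Nm\binom mk\Big]^{-1}.\tag{1}$$

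## III. Channel-Matched Grants

Throughout the rest of the paper, let
$$R=k\log\frac Nk,\qquad \Psi(\alpha)=\min_{0\le x<1}\big\{\alpha(1-x)^2-\log(1-x^2)\big\}.$$
If $k=o(N)$, then $R\to\infty$, $k=o(R)$ and $\log\binom Nk=R+o(R)$.

### A. Encoding and Decision Rules

We use three schemes. In each, $\eta>0$ is a small constant.

**Scheme 1 (sparse grant, few samples).** Put $c_n=m^{-1/2}\sum_tA_{tn}$ and $g_n=c_nh_n$. Let $\Omega$ index the $k$ largest values of $|g_n|$, and send $\mathbf s_\Omega=\sqrt\alpha\,\overline{\mathbf g_\Omega}/\|\mathbf g_\Omega\|$. The device computes $Z=m^{-1/2}\sum_ty_t$ and accepts if $|Z|\ge\theta$. It needs no key, channel estimate or phase reference.

Under the device's own grant, $Z$ equals $\sqrt\alpha\|\mathbf g_\Omega\|$ plus $\mathcal{CN}(0,1)$ noise. Under another device's grant, $Z$ is, given $\mathbf s'$, a centered circular Gaussian of variance at most $1+\alpha m$. Therefore, for all $\theta,u\ge0$,
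$$P_{\rm f}\le e^{-\theta^2/(1+\alpha m)},\qquad P_{\rm m}\le\mathrm P\big(\sqrt\alpha\|\mathbf g_\Omega\|<\theta+u\big)+e^{-u^2}.\tag{2}$$

**Scheme 2 (sparse grant, $m\gg k$).** Let $\ell=\lfloor N/(2k)\rfloor$. For $0\le j<k$, let $n_j$ be the strongest subcarrier in $\{2j\ell,\dots,2j\ell+\ell-1\}$, and put $\Omega=\{n_j\}$. The key has $k$ independent entries $w_j$, each uniform on the disc with center $1-\eta$ and radius $\eta$. Send $s_{n_j}=\sqrt{\alpha/k}\,w_j$.

Let $\boldsymbol\Pi$ be the orthogonal projection onto the span of the columns of $\mathbf A$ indexed by $\Omega$. The device accepts if
$$\|\mathbf h_\Omega\|\ge(1-\eta)\sqrt R,\qquad\prod_{n\in\Omega}|h_n|^2\ge1,\qquad\|\boldsymbol\Pi\mathbf y-\mathbf A(\mathbf h\circ\mathbf s)\|^2\le\frac{2k}\varepsilon.\tag{3}$$

**Scheme 3 (dense grant, one sample).** Let $S=\{0,\dots,k-1\}$ and send $\mathbf s_S=\sqrt\alpha\,\overline{\mathbf h_S}/\|\mathbf h_S\|$. The device accepts if $\|\mathbf h_S\|^2\ge(1-\eta)k$ and $\operatorname{Re}y_0\ge\sqrt\alpha\|\mathbf h_S\|-k^{1/4}$.

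### B. Performance Analysis

For fixed $m$ we allow the miss probability to decay exponentially. The regime is
$$k=o(N),\quad m\text{ fixed},\quad\limsup\varepsilon<1,\quad\frac{\log(1/\varepsilon)}R\to r\in[0,\alpha m).\tag{4}$$
A fixed $\varepsilon$ corresponds to $r=0$.

**Proposition 2 (achievability).**

*(a) Under (4), $\liminf E^*/R\ge(\sqrt{\alpha m}-\sqrt r)^2/(1+\alpha m)$.*

*(b) If $\varepsilon$ is fixed, $k=o(N)$ and $m/k\to\infty$, then $E^*\ge R+k\log(1+m/k)-o(R)$.*

*(c) If $\varepsilon$ is fixed and $k\to\infty$, then $E^*\ge k\Psi(\alpha)-o(k)$ for every $m\ge1$.*

*Proof.* See Appendix A. ∎

The next result is the main tool for the converse. It assumes nothing about how the matrix $\mathbf B$ depends on the state. In our applications, $\mathbf B\mathbf h$ is the main part of the device's own noiseless grant, and $\mathbf B'\mathbf h$ is the corresponding part of the other device's grant.

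**Proposition 3.** *Let $\mathcal G$ be a set of states of probability $p>0$, and let $\boldsymbol\mu\in\mathbb C^m$. Suppose each $U=(\mathbf h,w)\in\mathcal G$ is assigned a matrix $\mathbf B\in\mathbb C^{m\times N}$ with at most $k$ nonzero columns such that $\|\mathbf B\|\le\sigma$ and $\|\mathbf B\mathbf h-\boldsymbol\mu\|\le\delta$. Fix $x\in(0,1)$ and put*
$$\lambda=\frac2{1-x}\log\frac1p+\log8,\qquad\Lambda=\lambda+\log\binom Nk.$$
*For independent states $U,U'$, let $\mathcal E$ be the event that both lie in $\mathcal G$ and their matrices satisfy*
$$\|\mathbf B\mathbf h-\mathbf B'\mathbf h\|\le(1-x)\|\boldsymbol\mu\|+2\delta+\sigma(\sqrt m+\sqrt\lambda).$$
*Then*
$$-\log\mathrm P(\mathcal E)\le-k\log(1-x^2)+4\sqrt{k\Lambda}+6\Lambda.\tag{5}$$
*If $\mathbf B$ takes at most $M$ values, then also, for every $b\ge2$,*
$$-\log\mathrm P(\mathcal E)\le\frac b{b-1}\,x^2\log M+b\lambda.\tag{6}$$

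*Proof.* See Appendix B. ∎

**Proposition 4 (converse).**

*(a) Under (4), $\limsup E^*/R\le(\sqrt{\alpha m}-\sqrt r)^2/(1+\alpha m)$.*

*(b) If $\varepsilon$ is fixed and $k=o(N)$, then $E^*\le R+k\log(1+m/k)+o(R)$ for every $m\le N$.*

*(c) If $\varepsilon$ is fixed, $k/N\to\kappa\in(0,1]$ and $m=o(N)$, then $\limsup E^*/N\le\kappa\Psi(\alpha/\kappa)+10\sqrt{H(\kappa)}$.*

*Proof.* See Appendix C. ∎

Propositions 2 and 4 combine to give the main results.

**Theorem 1 (sparse grants).** *Let $k=o(N)$. For every fixed $\varepsilon\in(0,1)$ and every sequence $1\le m\le N$,*
$$E^*=\frac{\alpha m}{1+\alpha m}\,k\log\frac Nk+k\log\Big(1+\frac mk\Big)+o\Big(k\log\frac Nk\Big).\tag{7}$$
*Under (4),*
$$\frac{E^*}R\to\frac{(\sqrt{\alpha m}-\sqrt r)^2}{1+\alpha m}.\tag{8}$$

*Proof.* The limit (8) follows from part (a) of Propositions 2 and 4. For (7), every subsequence has a further subsequence of one of three types.

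- If $m$ is constant, use (8) with $r=0$ and $k\log(1+m/k)\le m$.
- If $m/k\to\infty$, use part (b) of both propositions.
- If $m\to\infty$ and $m/k$ is bounded, the right side of (7) is $R+o(R)$. Proposition 4(b) gives the upper bound. Discarding all but $m_0$ samples gives $\liminf E^*/R\ge\alpha m_0/(1+\alpha m_0)$ for every $m_0$, which is the lower bound. ∎

By Proposition 1(a), an identity carried by the support alone has exponent at most $R+o(R)$, even with all $N$ samples. Scheme 1 obtains the fraction $\alpha/(1+\alpha)$ of this from one sample, and no scheme obtains more from one sample.

**Theorem 2 (dense grants).** *Let $\varepsilon\in(0,1)$ be fixed and let $k/N\to\kappa\in(0,1]$.*

*(a) If $\kappa=1$ and $m=o(N)$, then $E^*/N\to\Psi(\alpha)$.*

*(b) Let $\alpha\ge1$. Every limit point of $E^*/N$ lies in*
$$\Big[\frac\kappa2\log\alpha,\ \frac\kappa2\log\alpha+10\Big]\quad\text{if }m=o(N),\tag{9}$$
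$$\big[\kappa\log\alpha-3,\ \kappa\log\alpha+14\big]\quad\text{if }m=N.\tag{10}$$

*Proof.* Part (a) follows from part (c) of Propositions 2 and 4, since $H(1)=0$.

For $\alpha\ge1$, the choice $x=1-\alpha^{-1/2}$ gives $\Psi(\alpha)\le\frac12\log\alpha+1$. The inequality $1-x^2\le2(1-x)$ gives
$$\Psi(\alpha)\ge\min_{u>0}\{\alpha u^2-\log 2u\}=\tfrac12\log(e\alpha/2)\ge\tfrac12\log\alpha.$$
The same propositions now yield (9), because $\frac\kappa2\log\frac1\kappa+\kappa+10\sqrt{\log2}<10$. The bounds (10) are proved in Appendix D. ∎

## IV. Numerical Examples

The numbers in this section are evaluations of the formulas above. They are not simulation results.

First take $k=8$ and $\alpha=3$. By Theorem 1, one sample gives $P_{\rm f}=N^{-6+o(1)}$. By (1), CAST has $P_{\rm f}\ge(1-\varepsilon)^2/(Nm^7)$ when $m$ divides $N$. It therefore needs $m\ge N^{5/7-o(1)}$ samples to match that one sample.

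The bounds (2) also apply at practical sizes. Take $N=1024$, $k=8$, $\alpha=10$ and $m=1$. The number of subcarriers with $|h_n|^2>\log32$ is binomial with mean $32$. It is below $8$ with probability at most $e^{-32}(32e/7)^7<10^{-6}$. Otherwise $\sqrt\alpha\|\mathbf g_\Omega\|>16.65$. With $\theta=13.2$ and $u=3.45$, we get
$$P_{\rm m}<10^{-5},\qquad P_{\rm f}<2\times10^{-7}.$$

Table I lists the optimal one-sample exponents. By Proposition 1(b), as $\varepsilon\to0$ its last column bounds the exponent per subcarrier of any channel-independent signature observed for all $N$ samples.

**Table I. Optimal exponents for $m=1$ and fixed $\varepsilon$.**

| $\alpha$ | $\lim E^*/R$ for $k=o(N)$ | $\lim E^*/N$ for $k=N$ | $\log(1+\alpha)$ |
|---|---|---|---|
| $4/3$ | 0.571 | 0.621 | 0.847 |
| $18/5$ | 0.783 | 0.988 | 1.526 |
| $100/9$ | 0.917 | 1.466 | 2.494 |

## V. Conclusion

We studied user identification from early OFDM samples in i.i.d. Rayleigh fading, for grants that depend only on the addressee's channel and key. We found the optimal first-order exponent for $k=o(N)$ with any $m$, and for $k=N$ with $m=o(N)$. In the sparse case, a constant number of samples comes within any prescribed fraction of the best exponent available to support-only identities, so identification does not require support recovery. In the dense case, the first sample already attains the exponent of the first $o(N)$ samples.

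The exact constant for $0<\kappa<1$ remains open. So do dense grants with $m$ proportional to $N$, correlated subcarriers, and the joint optimization of identification and payload.

## Appendix A: Proof of Proposition 2

We use two standard facts.

**Lemma 1.**

*(i) (Gaussian concentration [13].) If $\mathbf z$ is standard Gaussian and $f$ is real and $L$-Lipschitz, then $\mathrm P(f(\mathbf z)>\mathbb Ef(\mathbf z)+L\sqrt\lambda)\le e^{-\lambda}$. In particular, if $\mathbf B$ has $d$ rows, then $\mathrm P(\|\mathbf B\mathbf z\|>\|\mathbf B\|(\sqrt d+\sqrt\lambda))\le e^{-\lambda}$.*

*(ii) (Montgomery and Vaughan [14].) If the nonzero positions of $\mathbf u\in\mathbb C^N$ have pairwise cyclic distance at least $\Delta$, then $\big|\|\mathbf A\mathbf u\|^2-m\|\mathbf u\|^2\big|\le(N/\Delta)\|\mathbf u\|^2$.*

**Part (a).** Use Scheme 1. Since $m$ is fixed and $|c_0|^2=m$, continuity gives at least $cN$ indices with $|c_n|^2\ge(1-\eta)m$, for some $c=c(m,\eta)>0$.

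The number of these indices with $|h_n|^2>(1-\eta)\log(N/k)$ is binomial with mean $\nu\ge ck(N/k)^\eta$. Note that $\nu/R\to\infty$. For large $N$, this number is at least $k$ except with probability $e^{-\nu/8}$. In that case $\|\mathbf g_\Omega\|\ge(1-\eta)\sqrt{mR}$.

In (2), take $u=(\sqrt r+\eta)\sqrt R$ and $\theta=(1-\eta)\sqrt{\alpha mR}-u$, which is positive for small $\eta$. Then $P_{\rm m}\le e^{-\nu/8}+e^{-u^2}\le\varepsilon$ for large $N$, and $-\log P_{\rm f}\ge\theta^2/(1+\alpha m)$. Let $\eta\to0$.

**Part (b).** Use Scheme 2 with $\eta<1/5$. Its supports have cyclic separation at least $\ell+1\ge N/(2k)$. By Lemma 1(ii), uniformly over vectors $\mathbf u$ on such supports,
$$\|\mathbf A\mathbf u\|^2=(1+o(1))\,m\|\mathbf u\|^2.\tag{11}$$

*Miss probability.* The variables $|h_{n_j}|^2$ are independent maxima of $\ell$ unit exponentials. Each has mean at least $\log\ell$ and variance less than $2$. By Chebyshev's inequality, the first condition in (3) holds with probability $1-o(1)$.

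The expectation $\mathbb E|h_{n_j}|^{-2}$ is finite for $\ell=2$, and so tends to zero as $\ell\to\infty$ by dominated convergence. By Markov's inequality, the second condition fails with probability at most $(\mathbb E|h_{n_j}|^{-2})^k=o(1)$.

The third condition fails with probability at most $\varepsilon/2$, since $\mathbb E\|\boldsymbol\Pi\mathbf v\|^2=k$. Hence $P_{\rm m}\le\varepsilon$ for large $N$.

*False-grant probability.* Now $(\mathbf h,\mathbf y)$ is independent of $w$. By (3), (11) and $|w_j|\ge1-2\eta$, acceptance implies, for large $N$,
$$\|\boldsymbol\Pi\mathbf y\|\ge(1-4\eta)\sqrt{\alpha mR/k}.\tag{12}$$
Let $\Omega'$ be the other device's support. Then
$$\|\boldsymbol\Pi\mathbf y\|\le(1+o(1))\sqrt{\alpha m/k}\,\|\mathbf h_{\Omega'}\|+\|\boldsymbol\Pi\mathbf v\|.$$
Since $m/k\to\infty$, (12) forces $\|\mathbf h_{\Omega'}\|$ or $\|\boldsymbol\Pi\mathbf v\|$ to be at least $(1-5\eta)\sqrt R$. Each is distributed as the norm of a standard Gaussian vector in $\mathbb C^k$. By Lemma 1(i), the event (12) has probability at most $\exp\{-(1-5\eta)^2R+o(R)\}$.

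The event (12) does not involve $w$. Fix $(\mathbf h,\mathbf y)$ satisfying the second condition in (3). By (11), the linear map $w\mapsto\mathbf A(\mathbf h\circ\mathbf s)$ has Gram determinant at least $(\alpha m/(2k))^k$. The third condition confines $w$ to an ellipsoid, whose probability is at most
$$\frac{(2\pi k/\varepsilon)^k}{k!}\Big(\frac{2k}{\alpha m}\Big)^k\frac1{(\pi\eta^2)^k}\le\Big(\frac{4e\,k}{\varepsilon\alpha\eta^2m}\Big)^k.$$
Multiplying the two bounds gives $-\log P_{\rm f}\ge(1-5\eta)^2R+k\log(1+m/k)-o(R)$. Let $\eta\to0$.

**Part (c).** Use Scheme 3. Its miss probability tends to zero. Under another device's grant,
$$y_0=\sqrt\alpha\|\mathbf h_S\|X+v_0,$$
where $X$ is independent of $(\mathbf h,v_0)$ and is distributed as one coordinate of a uniform unit vector in $\mathbb C^k$. Thus $\mathrm P(|X|\ge x)=(1-x^2)^{k-1}$.

Split the range of $|X|$ at the points $x_j=j/J$. This gives
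$$P_{\rm f}\le\sum_{j=0}^{J-1}(1-x_j^2)^{k-1}\exp\Big\{-\Big(\sqrt{\alpha(1-\eta)k}\,(1-x_{j+1})-k^{1/4}\Big)_+^2\Big\}.$$
Hence $\liminf(-\log P_{\rm f})/k\ge\Psi(\alpha)-\alpha(\eta+2/J)$. Let $\eta\to0$ and $J\to\infty$. ∎

## Appendix B: Proof of Proposition 3

Let $\mathrm P_x$ be the law under which $\mathbf h',\mathbf z,w,w'$ are independent, $\mathbf h'$ and $\mathbf z$ are standard Gaussian, and
$$\mathbf h=x\mathbf h'+\sqrt{1-x^2}\,\mathbf z.$$
Each state keeps its original law. The law of two independent states is $\mathrm P_0$.

**Lemma 2 (Nelson [15], Borell [16]).** *For $f,g:\mathbb C^N\to[0,1]$ and $a,b>1$ with $(a-1)(b-1)\ge x^2$,*
$$(\mathbb Ef\cdot\mathbb Eg)^{1/(1-x)}\le\mathbb E_x[f(\mathbf h')g(\mathbf h)]\le(\mathbb Ef)^{1/a}(\mathbb Eg)^{1/b}.$$

This follows from the two-function forms of reverse and ordinary Gaussian hypercontractivity, $\|f\|_{1-x}\|g\|_{1-x}\le\mathbb E_x[fg]\le\|f\|_a\|g\|_b$, together with $0\le f,g\le1$.

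**A lower bound under $\mathrm P_x$.** Put $D_0=\delta+\sigma(\sqrt m+\sqrt\lambda)$ and
$$\mathcal F=\{U\in\mathcal G,\ U'\in\mathcal G,\ \|\mathbf B'\mathbf h-x\boldsymbol\mu\|\le D_0\}.$$
The triangle inequality gives $\mathcal F\subseteq\mathcal E$. Apply Lemma 2 with $f=g=\mathrm P(U\in\mathcal G\mid\mathbf h=\cdot\,)$ to get
$$\mathrm P_x(U,U'\in\mathcal G)\ge p^{2/(1-x)}=8e^{-\lambda}.$$
Moreover,
$$\mathbf B'\mathbf h-x\boldsymbol\mu=x(\mathbf B'\mathbf h'-\boldsymbol\mu)+\sqrt{1-x^2}\,\mathbf B'\mathbf z,$$
and $\mathbf z$ is independent of $U'$. By Lemma 1(i), the probability that $U'\in\mathcal G$ and this vector has norm above $D_0$ is at most $e^{-\lambda}$. Therefore
$$\mathrm P_x(\mathcal F)\ge7e^{-\lambda}.\tag{13}$$
It remains to transfer (13) to $\mathrm P_0$.

**Proof of (5).** Assign to each $U'\in\mathcal G$ a $k$-set $\Omega'$ containing the nonzero columns of $\mathbf B'$. By (13), some $k$-set $S$ satisfies $\mathrm P_x(\mathcal F,\ \Omega'=S)\ge7e^{-\Lambda}$.

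Let $F(\mathbf h_S)=\mathrm P(U\in\mathcal G\mid\mathbf h_S)$. The event $\{U\in\mathcal G,\ F(\mathbf h_S)\le e^{-\Lambda}\}$ has probability at most $e^{-\Lambda}$. Hence
$$\mathcal F_S=\{U'\in\mathcal G,\ \Omega'=S,\ \|\mathbf B'\mathbf h-x\boldsymbol\mu\|\le D_0,\ F(\mathbf h_S)>e^{-\Lambda}\}$$
has $\mathrm P_x(\mathcal F_S)\ge6e^{-\Lambda}$.

This event depends only on $(U',\mathbf h_S)$. For that pair, the likelihood ratio of $\mathrm P_x$ to $\mathrm P_0$ is
$$(1-x^2)^{-k}\exp\big(\|\mathbf h_S\|^2-\|\mathbf z_S\|^2\big),\qquad\mathbf z_S=\frac{\mathbf h_S-x\mathbf h'_S}{\sqrt{1-x^2}}.$$
Under $\mathrm P_x$, both $\mathbf h_S$ and $\mathbf z_S$ are standard Gaussian, so their norms have the same mean, which is at most $\sqrt k$. By Lemma 1(i), outside an event of probability $2e^{-\Lambda}$,
$$\|\mathbf h_S\|\le\sqrt k+\sqrt\Lambda\quad\text{and}\quad\|\mathbf h_S\|-\|\mathbf z_S\|\le2\sqrt\Lambda.$$
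These imply $\|\mathbf h_S\|^2-\|\mathbf z_S\|^2\le4\sqrt{k\Lambda}+4\Lambda$. Changing measure gives
$$\mathrm P_0(\mathcal F_S)\ge4(1-x^2)^k\exp\big(-4\sqrt{k\Lambda}-5\Lambda\big).$$
Under $\mathrm P_0$, the probability of $U\in\mathcal G$ given $(U',\mathbf h_S)$ is $F(\mathbf h_S)$. Thus $\mathrm P_0(\mathcal F)\ge e^{-\Lambda}\mathrm P_0(\mathcal F_S)$, which proves (5).

**Proof of (6).** Let $\mathbf B_1,\dots,\mathbf B_M$ be the possible matrices. Define
$$f_j(\mathbf h')=\mathrm P(U'\in\mathcal G,\ \mathbf B'=\mathbf B_j\mid\mathbf h'),\qquad g_j(\mathbf h)=\mathrm P(U\in\mathcal G\mid\mathbf h)\,\mathbf 1\{\|\mathbf B_j\mathbf h-x\boldsymbol\mu\|\le D_0\}.$$
Put $\nu_j=\mathbb Ef_j$ and $\gamma_j=\mathbb Eg_j$. Then $\sum_j\nu_j\le1$ and $\mathrm P_0(\mathcal F)=\sum_j\nu_j\gamma_j$.

Take $a=1+x^2/(b-1)$, so that $a<b$. Lemma 2 and Hölder's inequality give
$$\mathrm P_x(\mathcal F)\le\sum_j\nu_j^{1/a}\gamma_j^{1/b}=\sum_j(\nu_j\gamma_j)^{1/b}\nu_j^{1/a-1/b}\le\mathrm P_0(\mathcal F)^{1/b}M^{1-1/a}.$$
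Since $1-1/a\le x^2/(b-1)$, (6) follows from (13). ∎

## Appendix C: Proof of Proposition 4

Fix any scheme with $P_{\rm m}\le\varepsilon$. All estimates below are uniform over schemes.

Call a state *reliable* if its conditional miss probability is at most $\varepsilon'=2\varepsilon/(1+\varepsilon)$. By Markov's inequality, the reliable states have probability at least $(1-\varepsilon)/2$, which is bounded away from zero.

**Lemma 3.** *Let $T\to\infty$, $\log(1/\varepsilon)=(r+o(1))T$ and $\limsup\varepsilon<1$. Suppose that, on an event $\mathcal E$ determined by $(U,U')$, the state $U$ is reliable and $\|\mathbf A(\mathbf h\circ(\mathbf s-\mathbf s'))\|\le(d+o(1))\sqrt T$. Then*
$$-\log P_{\rm f}\le-\log\mathrm P(\mathcal E)+\big((d-\sqrt r)_+^2+o(1)\big)T.$$

*Proof.* Given $(U,U')$, the two possible observations are Gaussian with identity covariance. Let $D$ be the distance between their means. By the Neyman–Pearson lemma, a test that accepts the first with probability at least $1-\varepsilon'$ accepts the second with probability at least $Q(\sqrt2D-Q^{-1}(\varepsilon'))$. Now use $Q^{-1}(\varepsilon')=(\sqrt r+o(1))\sqrt{2T}$ and $-\log Q(u)\sim u^2/2$ as $u\to\infty$. ∎

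We record two further estimates.

First, let $G(\mathbf h)$ be the sum of the $k$ largest values of $|h_n|^2$. For $0<\beta<1$, a union bound and Chernoff's bound give
$$\mathrm P\big(G(\mathbf h)>(1+\eta)^2R\big)\le\binom Nk(1-\beta)^{-k}e^{-\beta(1+\eta)^2R}.$$
Take $\beta=1/(1+\eta)$. For $k=o(N)$, it follows that with probability $1-o(1)$,
$$G(\mathbf h)\le(1+\eta)^2R.\tag{14}$$

Second, comparison with an integral gives, for $\beta>0$,
$$\sum_{z\in\mathbb Z[i]}e^{-\beta|z|^2}\le\big(1+\sqrt{\pi/\beta}\big)^2\le5(1+1/\beta).\tag{15}$$

*Rounding* to $\Delta\mathbb Z[i]$ means rounding real and imaginary parts toward zero. It does not increase the modulus. Two numbers with the same rounding differ by at most $\sqrt8\,\Delta$.

### Part (a)

Fix $\eta,x\in(0,1)$ and $b\ge2$. For each $k$-set of subcarriers, take an $\eta\sqrt\alpha$-net of the ball of radius $\sqrt\alpha$ on that set, with at most $(3/\eta)^{2k}$ points. The total number $M$ of net points satisfies $\log M\le R+o(R)$.

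Approximate $\mathbf s$ by a point $\hat{\mathbf s}$ of the net on a $k$-set containing its support. Put $\mathbf B=\mathbf A\operatorname{diag}(\hat{\mathbf s})$, so that $\|\mathbf B\|\le\sqrt{\alpha m}$.

If (14) holds, every $k$-sparse vector $\mathbf u$ satisfies
$$\|\mathbf A(\mathbf h\circ\mathbf u)\|\le\sqrt m\,\|\mathbf h\circ\mathbf u\|_1\le(1+\eta)\sqrt{mR}\,\|\mathbf u\|.\tag{16}$$
In particular, $\mathbf B\mathbf h$ lies in the ball of radius $(1+\eta)\sqrt{\alpha mR}$ in $\mathbb C^m$. Since $m$ is fixed, this ball has a $1$-net of size $R^{O(1)}$. Hence there are a point $\boldsymbol\mu$ of that net and a set $\mathcal G$ of reliable states, of probability at least $R^{-O(1)}$, on which (14) holds and $\|\mathbf B\mathbf h-\boldsymbol\mu\|\le1$.

Apply Proposition 3. Here $\lambda=O(\log R)$, so (6) gives
$$-\log\mathrm P(\mathcal E)\le\frac b{b-1}x^2R+o(R).$$
On $\mathcal E$, applying (16) to $\mathbf s-\hat{\mathbf s}$ and to $\mathbf s'-\hat{\mathbf s}'$ gives
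$$\|\mathbf A(\mathbf h\circ(\mathbf s-\mathbf s'))\|\le(1-x+2\eta)(1+\eta)\sqrt{\alpha mR}+o(\sqrt R).$$
Use Lemma 3 with $T=R$, and then let $\eta\to0$ and $b\to\infty$. We obtain
$$\limsup\frac{E^*}R\le x^2+\big((1-x)\sqrt{\alpha m}-\sqrt r\big)_+^2.$$
The choice $x=\sqrt{\alpha m}(\sqrt{\alpha m}-\sqrt r)/(1+\alpha m)$ proves the claim.

### Part (b)

Partition the subcarriers into the $m$ blocks $I_j=\{n:jN/m\le n<(j+1)N/m\}$. Each has at most $2N/m$ elements. We claim that every $\mathbf u\in\mathbb C^N$ satisfies
$$\|\mathbf A\mathbf u\|^2\le6m\sum_j\|\mathbf u_{I_j}\|_1^2.\tag{17}$$
Indeed, $\mathbf u$ is a convex combination of vectors with the same block $\ell_1$-norms and at most one nonzero entry per block, so it suffices to treat such vectors. Color the blocks with three colors so that cyclic neighbors differ. Lemma 1(ii) gives the factor $2m$ for each color, and Cauchy–Schwarz gives the factor $3$.

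*Quantization.* Nearby tones can add coherently, so we quantize crowded blocks more finely. Fix $\eta\in(0,1)$. Choose a $k$-set $\Omega$ containing the support of $\mathbf s$, and let $k_j=|\Omega\cap I_j|$. In each block with $k_j>0$, round the entries to $\Delta_j\mathbb Z[i]$, where $\Delta_j=\eta/\sqrt{mk_j}$. Call the result $\hat{\mathbf s}$, and call $(\Omega,\hat{\mathbf s})$ the label of the state.

*Counting labels.* We have $\exp(k-k\|\hat{\mathbf s}\|^2/\alpha)\ge1$. Summing this over the lattice with (15), each $\Omega$ has at most $C^k\prod_j(1+mk_j/k)^{k_j}$ labels, where $C=C(\alpha,\eta)$ and products run over occupied blocks.

For given $(k_j)$, there are at most $\prod_j(2eN/(mk_j))^{k_j}$ sets $\Omega$. The number of labels with this occupancy is therefore at most
$$C^k\Big(\frac{2eN}k\Big)^k\prod_j\Big(1+\frac k{mk_j}\Big)^{k_j}\le C^k\Big(\frac{2e^2N}k\Big)^k.$$
There are at most $\binom{m+k-1}k\le(e(1+m/k))^k$ occupancies. The number $M$ of labels thus satisfies
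$$\log M\le R+k\log(1+m/k)+O(k).$$

*Collision.* Let $\mathcal E$ be the event that both states are reliable, satisfy (14), and have the same label. By Cauchy–Schwarz, $\mathrm P(\mathcal E)\ge c/M$ for a constant $c>0$. On $\mathcal E$, (17) gives
$$\|\mathbf A(\mathbf h\circ(\mathbf s-\mathbf s'))\|^2\le6m\sum_j\|\mathbf h_{\Omega\cap I_j}\|^2\cdot8k_j\Delta_j^2\le48\eta^2(1+\eta)^2R.$$
Apply Lemma 3 with $T=R$ and let $\eta\to0$.

### Part (c)

We first show that, for signals without large entries, $o(N)$ samples collect essentially no more energy than conjugate precoding puts into one sample.

**Lemma 4.** *If $m=o(N)$, there is a sequence $\zeta\to0$ such that, with probability $1-o(1)$, all $\mathbf u\in\mathbb C^N$ satisfy*
$$\|\mathbf A(\mathbf h\circ\mathbf u)\|\le\sqrt N\big(\|\mathbf u\|+\zeta\sqrt N\|\mathbf u\|_\infty\big).\tag{18}$$

*Proof.* The left side is $\sqrt N\sup|\sum_nq_nh_nu_n|$, where the supremum is over $\mathbf q=\mathbf A^T\mathbf a/\sqrt N$ with $\|\mathbf a\|=1$. By Parseval's identity, with cyclic indices,
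$$\|\mathbf q\|=1,\qquad\sum_n|q_{n+1}-q_n|^2\le(2\pi m/N)^2.$$

Let $\ell=\lceil\sqrt{N/m}\,\rceil$ and partition the subcarriers into intervals $I$ of lengths between $\ell$ and $2\ell$. Let $\tilde{\mathbf q}$ equal, on each $I$, the average $\tilde q_I$ of $\mathbf q$ over $I$. Then $\|\tilde{\mathbf q}\|\le1$. For $n\in I$ we have $|q_n-\tilde q_I|^2\le|I|\sum_{n'\in I}|q_{n'+1}-q_{n'}|^2$, so $\|\mathbf q-\tilde{\mathbf q}\|\le4\pi\ell m/N$.

Put $\xi_I=(\|\mathbf h_I\|-\sqrt{|I|})_+$. Lemma 1(i) gives $\mathbb E\xi_I^2\le1$. Hence, with probability $1-o(1)$, both $\|\boldsymbol\xi\|\le\ell^{-1/4}\sqrt N$ and $\|\mathbf h\|\le2\sqrt N$ hold. By Cauchy–Schwarz,
$$\begin{aligned}\Big|\sum_nq_nh_nu_n\Big|&\le\sum_I|\tilde q_I|\big(\sqrt{|I|}+\xi_I\big)\|\mathbf u_I\|+\|\mathbf q-\tilde{\mathbf q}\|\,\|\mathbf h\|\,\|\mathbf u\|_\infty\\&\le\|\mathbf u\|+\big(\|\boldsymbol\xi\|+\|\mathbf q-\tilde{\mathbf q}\|\,\|\mathbf h\|\big)\|\mathbf u\|_\infty.\end{aligned}$$
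Take $\zeta=\ell^{-1/4}+8\pi\ell m/N$. ∎

An arbitrary grant may have large entries. We separate them from the rest and require the two devices to agree on them, which costs little probability.

*Splitting the grant.* Fix $x,\eta\in(0,1)$ and let $J=\lceil\alpha/\eta^2\rceil$. Choose constants $1=K_1<K_2<\dots<K_{J+1}$, independent of $N$, such that $K_2\ge\max(2,\alpha)$ and
$$K_j(\alpha+11)\sqrt{\rho_j}\le\eta^2,\qquad\text{where }\rho_j=\alpha/K_{j+1}.\tag{19}$$
For each grant there is a $j\le J$ such that the entries with $K_j<N|s_n|^2\le K_{j+1}$ have total energy at most $\eta^2$. One value of $j$ therefore works on a set of reliable states that satisfy (18) and whose probability is bounded away from zero. Fix this $j$ and write $\rho=\rho_j$. Split
$$\mathbf s=\mathbf s^{\rm lo}+\mathbf s^{\rm mid}+\mathbf s^{\rm hi}$$
according to whether $N|s_n|^2$ lies in $[0,K_j]$, $(K_j,K_{j+1}]$ or $(K_{j+1},\infty)$.

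*Fixing the large entries.* Round $\sqrt N\mathbf s^{\rm hi}$ to a vector $\mathbf a\in\mathbb Z[i]^N$. Rounding preserves the support because $K_{j+1}\ge2$. Also $\|\mathbf a\|^2\le\alpha N$, and the number $\|\mathbf a\|_0$ of nonzero entries is at most $\rho N$. Each such vector satisfies
$$e^{\sqrt\rho(\alpha N-\|\mathbf a\|^2)}\rho^{\|\mathbf a\|_0-\rho N}\ge1.$$
Summing with (15) and using (19), the number of possible $\mathbf a$ is at most
$$e^{\alpha\sqrt\rho N}\rho^{-\rho N}(1+10\sqrt\rho)^N\le e^{(\alpha+11)\sqrt\rho N}\le e^{\eta^2N/K_j}.$$

*Fixing the received signal.* Put $\mathbf B=\mathbf A\operatorname{diag}(\mathbf s^{\rm lo})$, so that $\|\mathbf B\|\le\sqrt{K_j}$. By (18), for large $N$ the vector $\mathbf B\mathbf h$ lies in the ball of radius $(\sqrt\alpha+\eta)\sqrt N$. That ball has an $\eta\sqrt N$-net of size $e^{O(m)}=e^{o(N)}$.

By pigeonhole, there are a net point $\boldsymbol\mu$ and a subset $\mathcal G$ of our states on which $\mathbf a$ is constant and $\|\mathbf B\mathbf h-\boldsymbol\mu\|\le\eta\sqrt N$, with probability
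$$p\ge\exp\big(-\eta^2N/K_j-o(N)\big).$$

*Applying Proposition 3.* Take $\sigma=\sqrt{K_j}$ and $\delta=\eta\sqrt N$. Below, constants in $O(\eta)$ depend only on $\alpha$ and $x$. We have
$$\lambda\le\sigma^2\lambda\le\frac{2\eta^2N}{1-x}+o(N),\qquad\sigma^2m=o(N).$$
Since $\log\binom Nk=NH(\kappa)+o(N)$ and $H(\kappa)<1$, (5) gives
$$-\log\mathrm P(\mathcal E)\le\Big(-\kappa\log(1-x^2)+10\sqrt{H(\kappa)}+O(\eta)+o(1)\Big)N.$$
On $\mathcal E$,
$$\|\mathbf B\mathbf h-\mathbf B'\mathbf h\|\le\big((1-x)\sqrt\alpha+O(\eta)+o(1)\big)\sqrt N.$$

The remaining part of $\mathbf s-\mathbf s'$ is
$$\mathbf u=(\mathbf s^{\rm mid}-\mathbf s'^{\,\rm mid})+(\mathbf s^{\rm hi}-\mathbf s'^{\,\rm hi}).$$
The two high parts have the same support and the same rounding. Hence $\|\mathbf u\|\le2\eta+\sqrt{8\rho}\le3\eta$ by (19), and $\sqrt N\|\mathbf u\|_\infty\le2\sqrt{K_{j+1}}+\sqrt8$. By (18), $\|\mathbf A(\mathbf h\circ\mathbf u)\|\le(3\eta+o(1))\sqrt N$.

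Lemma 3 with $T=N$ now yields
$$\limsup\frac{E^*}N\le\alpha(1-x)^2-\kappa\log(1-x^2)+10\sqrt{H(\kappa)}+O(\eta).$$
Let $\eta\to0$ and take the infimum over $x$. ∎

## Appendix D: Proof of (10)

*Lower bound.* Let $w_0,\dots,w_{k-1}$ be independent and uniform on the unit disc, and send $s_n=\sqrt{\alpha/N}\,w_n$ for $n<k$. Put $\tilde{\mathbf y}=\mathbf A^*\mathbf y/\sqrt N$. Accept if
$$\prod_{n<k}|h_n|^2\ge e^{-k}\qquad\text{and}\qquad\sum_{n<k}|\tilde y_n-\sqrt\alpha\,h_nw_n|^2\le2k.$$
Since $\mathbb E\log|h_n|^2>-1$, the law of large numbers gives $P_{\rm m}\to0$. Under another device's grant, $w$ is independent of $(\mathbf h,\mathbf y)$. The volume calculation of Appendix A gives $P_{\rm f}\le(2e^2/\alpha)^k$. Thus $E^*\ge k(\log\alpha-3)$ for large $N$.

*Upper bound.* Round $\sqrt N\mathbf s$ to $\mathbb Z[i]^N$. By (15) with $\beta=k/(\alpha N)$, the number of possible results is at most
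$$M=2^N\big(5e(1+\alpha N/k)\big)^k.$$
For $\alpha\ge1$, this gives $\limsup N^{-1}\log M\le\kappa\log\alpha+5$.

By Cauchy–Schwarz, with probability at least $c/M$ both states are reliable, both channels have squared norm at most $9N/8$, and the roundings coincide. On this event,
$$\|\mathbf A(\mathbf h\circ(\mathbf s-\mathbf s'))\|^2\le8\|\mathbf h\|^2\le9N.$$
Lemma 3 gives $\limsup E^*/N\le\kappa\log\alpha+14$. ∎

## References

[1] W. Kim, H. Ji, and B. Shim, "Channel aware sparse transmission for ultra low-latency communications in TDD systems," arXiv:1910.03255, 2019.

[2] W. Kim, H. Ji, H. Lee, Y. Kim, J. Lee, and B. Shim, "Sparse vector transmission: An idea whose time has come," arXiv:2001.03366, 2020.

[3] B. Wang, Y. Wu, F. Han, Y.-H. Yang, and K. J. R. Liu, "Green wireless communications: A time-reversal paradigm," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 8, 2011.

[4] E. Björnson, E. de Carvalho, J. H. Sørensen, E. G. Larsson, and P. Popovski, "A random access protocol for pilot allocation in crowded massive MIMO systems," *IEEE Trans. Wireless Commun.*, vol. 16, no. 4, 2017.

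[5] A. Ferrante, N. Laurenti, C. Masiero, M. Pavon, and S. Tomasin, "On the achievable error region of physical layer authentication techniques over Rayleigh fading channels," arXiv:1303.0707, 2013.

[6] X. Wu, Z. Yang, C. Ling, and X.-G. Xia, "Artificial-noise-aided physical layer phase challenge-response authentication for practical OFDM transmission," arXiv:1502.07565, 2015.

[7] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[8] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, 1986.

[9] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," arXiv:2005.10571, 2020.

[10] V. Guruswami and J. Radhakrishnan, "Tight bounds for communication-assisted agreement distillation," in *Proc. Conf. Computational Complexity*, 2016.

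[11] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249, 2020.

[12] J. Liu, "From soft-minoration to information-constrained optimal transport and spiked tensor models," arXiv:2305.08063, 2023.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[14] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, 1974.

[15] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.
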